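# Minimax Sample Complexity of Multi-Task Reinforcement Learning in Bilinear Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ reinforcement learning tasks, each a Bilinear class of rank $d$, for which an unknown shared representation reduces the rank to $k$. Suppose there are $e^{\Lambda}$ candidate representations and each leaves $e^{\lambda}$ candidates per task. We prove that, at constant horizon and discrepancy range, the minimax number of trajectories needed for total sub-optimality $\epsilon$ is

$$\widetilde\Theta\Big(\frac{M^2}{\epsilon^2}\big(Mk\lambda+d\lambda\min\{M,k\Lambda\}+d\Lambda\big)\Big).$$

The upper bound is polynomial in the horizon and requires neither Bellman completeness nor task diversity. For the Low-rank Multi-task Bilinear class, it reduces the term that dominates for many tasks from $H^6M^3dk/\epsilon^2$ to $H^5M^3k^2/\epsilon^2$. It also removes the dependence on the sizes of the hypothesis class and of the class of roll-in features.

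## 1 Introduction

A shared representation can help reinforcement learning (RL) in two ways: it leaves fewer parameters to estimate, and fewer directions to explore. Anonymous (n.d.) obtained the first benefit under general function approximation. They introduced the Low-rank Multi-task Bilinear class, built on the Bilinear classes of Du et al. (2021). Their Theorem 5.3 states that

$$O\Big(\frac{H^6M^2\,d\,\big(Mk+\log(|\mathcal X||\mathcal V||\mathcal B||\mathcal G|/\delta)\big)}{\epsilon^2}\Big)\tag{1}$$

trajectories suffice, where $\mathcal G$ is the hypothesis class and $\mathcal V,\mathcal B,\mathcal X$ are feature classes. In (1), every task still pays for exploration in $d$ dimensions.

We determine how much of this exploration is necessary. Our algorithm explores a sample of tasks in dimension $d$ and then solves all tasks in dimension $k$. At constant horizon, the first phase costs as much as exploring $k\Lambda$ tasks in dimension $d$, however large $M$ is. A matching lower bound shows that this cost is unavoidable, including its factor $k$.

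The two bounds match for a class that contains the model of Anonymous (n.d.). Within their narrower model, our bound is never worse than (1) up to logarithms, and it is smaller by a factor $Hd/k$ for large $M$. At constant horizon it is optimal there for small and for large $M$, and within a factor $k^2$ in between.

**Notations** We write $\|x\|_S^2=x^\top Sx$, and $S^+$ for the pseudoinverse. The letters $c,C$ denote sufficiently small and large absolute constants. The symbol $\widetilde O$ hides polylogarithmic factors in $M,H,L,d,\lambda,\Lambda,1/\epsilon,1/\delta$ and the norm bounds.

**Roadmap** Sections 2 and 3 define the problem. Section 4 gives the algorithm, Section 5 the results, and Section 6 the ideas behind them. Complete proofs are in Appendices A–C.

### 1.1 Related Work

**General function approximation** Jiang et al. (2017) and Du et al. (2021) learn one task under realizability, with bounds quadratic in the rank. Foster et al. (2023) and Liu et al. (2025) apply exponential weights to batched estimates of average Bellman errors, as our base learner does. Huang & Cheng (2026) obtain near-optimal rates for a single low-rank MDP, given a class of transition models.

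**Multi-task bandit and RL** For linear bandits, Hu et al. (2021) prove regret $\widetilde O(M\sqrt{dkT}+d\sqrt{kMT})$, and they extend the analysis to linear RL. This bound contains the same product $dk$ as (1). Lu et al. (2022) allow nonlinear representations and pay for the eluder dimension of the whole class. Yang et al. (2021) and Du et al. (2023) obtain low-dimensional per-task costs in linear bandits, under conditions on the actions and the diversity of the tasks. Cheng et al. (2022) study low-rank MDPs, and Guo & Moothedath (2026) study low-rank rewards.

**Transfer without task diversity** Duong et al. (2024) explore randomly chosen tasks in full dimension and maintain weights on candidate subspaces. Duong et al. (2026) make this approach computationally efficient. Both treat linear bandits on ellipsoids, where task parameters can be estimated directly. We use the same two-level organization in a setting where the exploration features are unknown.

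## 2 Preliminaries

Task $m\in[M]$ is an episodic MDP with horizon $H$, rewards in $[0,1]$, a fixed initial state and optimal value $V_m^*$. It has a known, possibly infinite, hypothesis set $\mathcal G_m$. Each $g\in\mathcal G_m$ specifies functions $Q_{m,h,g}$ and $V_{m,h,g}=\max_aQ_{m,h,g}(\cdot,a)$, with $V_{m,H+1,g}=0$, and a greedy policy $\pi_{m,g}$.

Let $V_m(g)$ be the initial value predicted by $g$, and let $J_m(g)$ be the true value of $\pi_{m,g}$. Telescoping gives

$$V_m(g)-J_m(g)=\sum_{h=1}^H\mathcal E_{m,h}(g),\qquad \mathcal E_{m,h}(g)=\mathbb E_{\pi_{m,g}}\big[Q_{m,h,g}(s_h,a_h)-r_h-V_{m,h+1,g}(s_{h+1})\big].\tag{2}$$

In each episode the learner chooses a task and a policy. It must output policies whose sub-optimalities sum to at most $\epsilon$, and we call such policies *$\epsilon$-optimal*. As in (1), the cost is the total number of trajectories. We write $\alpha=\epsilon/M$ and assume $\alpha\le1$.

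## 3 Multi-task Bilinear Class with a Shared Representation

Let $\mathcal D_{m,h,f}$ be the law of $o=(s_h,a_h,r_h,s_{h+1})$ when the learner follows $\pi_{m,f}$ before step $h$ and a known estimation policy, which may depend on $f$, at step $h$. The learner knows discrepancy measures $l_{m,h,f}(o,g)\in[-L,L]$, where $L\ge1$.

**Definition 3.1 (Shared-representation Bilinear class).** Let $1\le k\le d$, $\lambda,\Lambda\ge1$ and $\zeta\ge0$. We require the following.

1. There are unknown vectors $w_{m,h}(g),x_{m,h}(f)\in\mathbb R^d$ such that, for all $m,h$ and $f,g\in\mathcal G_m$,
$$\mathbb E_{\mathcal D_{m,h,f}}[l_{m,h,f}(o,g)]=L\langle w_{m,h}(g),x_{m,h}(f)\rangle,\qquad|\mathcal E_{m,h}(g)|\le L|\langle w_{m,h}(g),x_{m,h}(g)\rangle|.\tag{3}$$
2. The learner knows a set $Z$ of at most $e^\Lambda$ representations. For each $(m,z)$ it knows a list $F_{m,z}\subset\mathcal G_m$ and a set $\Phi_{m,z}$ of feature maps $\phi=(\phi_h:F_{m,z}\to\mathbb R^k)_{h\in[H]}$. Both are nonempty and have at most $e^\lambda$ elements.
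3. There is $z^*\in Z$ with the following property. For each $m$ there are $g_m^\circ\in F_{m,z^*}$, $\phi\in\Phi_{m,z^*}$ and matrices $A_{m,h}\in\mathbb R^{d\times k}$ such that $V_m(g_m^\circ)\ge V_m^*-\zeta$ and
$$|\langle w_{m,h}(g_m^\circ),x_{m,h}(f)\rangle|\le\zeta,\qquad|\langle w_{m,h}(g)-A_{m,h}\phi_h(g),x_{m,h}(f)\rangle|\le\zeta\tag{4}$$
for all $h$, $f\in\mathcal G_m$ and $g\in F_{m,z^*}$.

**Remark 3.2.** The list of a wrong representation may have rank $d$ and may contain no good policy. The tolerance $\zeta$ serves only to absorb discretization.

We next recall the model of Anonymous (n.d.), including their realizability and norm assumptions.

**Definition 3.3 (Low-rank Multi-task Bilinear class).** All tasks use one class $\mathcal G$, and some $g^*\in\mathcal G$ gives the optimal value functions of every task. Condition (3) holds with

$$Lw_{m,h}(g)=B_h^*(g)v_{m,h}^*(g)-B_h^*(g^*)v_{m,h}^*(g^*),\qquad x_{m,h}=X^*_{m,h},$$

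where $B_h^*:\mathcal G\to\mathbb R^{d\times k}$ and $v_{m,h}^*:\mathcal G\to\mathbb R^k$. The tuples $v^*,B^*,X^*$ belong to known finite classes $\mathcal V,\mathcal B,\mathcal X$. Their members satisfy $\|v_{m,h}(g)\|,\|B_h(g)\|_F\le C_W$ and $\|X_{m,h}(g)\|\le C_X$, with $C_W,C_X\ge1$.

**Proposition 3.4.** Let $\zeta\in(0,1]$ and $\iota=\log(1+8C_W^2C_X/\zeta)$. A Low-rank Multi-task Bilinear class satisfies Definition 3.1 with

$$\lambda=Hk\iota,\qquad\Lambda=1+\log(|\mathcal V||\mathcal B|)+\min\{\log|\mathcal G|,\,Hdk\iota\}.$$

The construction does not use $\mathcal X$. Alternatively, one may drop $\log|\mathcal V|$ from $\Lambda$ and add $\max_m\log|\mathcal V^{(m)}|$ to $\lambda$, where $\mathcal V^{(m)}$ is the projection of $\mathcal V$ onto task $m$.

The main example of Anonymous (n.d.) consists of linear mixture MDPs with parameters $\theta_{m,h}=B_h\nu_{m,h}$. Here $\mathcal G$ is the set of bounded parameters that define valid MDPs, $|\mathcal V|=|\mathcal B|=1$, and $L=O(H)$.

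## 4 Representation Learning from Sampled Tasks

A *query* is a triple $(m,h,f)$. One trajectory answers it with a sample from $\mathcal D_{m,h,f}$. A *test* $u$ is a known function of the query and the sample, with values in $[-1,1]$. Write $\bar u$ for its mean given the query, and $\|u\|_\nu^2=\mathbb E_\nu[\bar u^2]$ for a distribution $\nu$ on queries.

The following procedure detects tests of large norm, using the same data for all tests. It is a form of Levin's work investment strategy (see Goldreich, 2013).

**Probe$(\nu,\tau)$.** Let $n=\lceil\log_2(2/\tau^2)\rceil$. For each scale $j\in[n]$, draw $4\cdot2^{n-j}$ independent queries from $\nu$ and collect $32(n+9)2^j$ samples for each. *Flag* $u$ if, at some scale $j$, its empirical mean on some query exceeds $\frac34 2^{-j/2}$ in absolute value.

The base learner takes a finite set $F\subset\prod_{m\in\mathcal I}\mathcal G_m$, where $\mathcal I$ is one task or all tasks. For $g\in F$, let $V(g)$ and $J(g)$ be the averages of $V_m(g_m)$ and $J_m(g_m)$ over $\mathcal I$. Let $u_g$ be the test $l_{m,h,f}(o,g_m)/L$. We identify a distribution $p$ on $F$ with the law of the query $(m,h,f_m)$, where $f\sim p$ and $(m,h)$ is independent and uniform on $\mathcal I\times[H]$. Put $\delta_0=(\alpha\delta/(2MH\Lambda))^C$.

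**Algorithm 1: Learn$(F,\gamma,\tau)$**

1. Set $a=0$, $b=H$ and $R=\lceil C\log(2H|F|/(\gamma\delta_0))\rceil$. Fix any $\hat g\in F$ and any distribution $\nu$ on $F$.
2. While $b-a>\gamma$:
   - Let $y=(a+b)/2$ and $F_y=\{g\in F:V(g)\ge y\}$. If $F_y$ is empty, set $b=y$ and start the next iteration.
   - For $t=1,\dots,R$, let $p_t(g)\propto2^{-\sum_{s<t}Y_s(g)}$ on $F_y$. Draw $f_t\sim p_t$ and estimate $J(f_t)$ within $\gamma$ by rollouts. Call Probe$(p_t,\tau)$, and let $Y_t(g)$ indicate whether $u_g$ is flagged.
   - If some $f_t$ has estimated value at least $y-2\gamma$, set $a=y$ and $\hat g=f_t$. Otherwise set $b=y$ and $\nu=\frac1R\sum_tp_t$.
3. Return $(\hat g,\nu)$.

We use enough rollouts that all estimates in a call are accurate with probability $1-\delta_0/2$. A *local run* on $(m,z)$ at accuracy $\gamma$ means Learn$(F_{m,z},\gamma,\tau)$ with $\tau=\gamma/(8HL\sqrt k)$.

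We also need to test whether a list has rank $k$. Fix $\phi\in\Phi_{m,z}$ and $h$. By Kiefer & Wolfowitz (1960), there is a distribution $q$ on $F_{m,z}$ such that, with $D=\mathbb E_q[\phi_h\phi_h^\top]$, every $\phi_h(g)$ lies in the range of $D$ and satisfies $\|\phi_h(g)\|^2_{D^+}\le k$. Define $\omega^h_{g,g'}=q(g')\phi_h(g')^\top D^+\phi_h(g)$. Direct calculation and Cauchy–Schwarz give

$$\sum_{g'}\omega^h_{g,g'}\phi_h(g')=\phi_h(g),\qquad\sum_{g'}|\omega^h_{g,g'}|\le\sqrt k.\tag{5}$$

The *residual test* $u_{\phi,g}$ equals $(u_g-\sum_{g'}\omega^h_{g,g'}u_{g'})/(2\sqrt k)$ on queries at step $h$. By (5), its values lie in $[-1,1]$.

**Algorithm 2: Score$(m,\mu,\gamma,\eta)$**

1. Let $N=\lceil2Hd/\eta\rceil$. Draw $z_1,\dots,z_N$ independently from $\mu$ and make a local run on each $(m,z_i)$. Let $\bar\nu$ be the average of the returned distributions $\nu_i$.
2. Let $\tau'=\tau/(64\sqrt N)$ and $R'=\lceil8\lambda+4\log(2/\delta_0)\rceil$. Call Probe$(\bar\nu,\tau')$ independently $R'$ times. A test *passes* if it is flagged at most $R'/2$ times.
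3. Call $z$ *admissible* if, for some $\phi\in\Phi_{m,z}$, all tests $u_{\phi,g}$ with $g\in F_{m,z}$ pass.
4. Return $s(z)=0$ for inadmissible $z$. For admissible $z$, return
$$s(z)=\max\big(\{0\}\cup\{\min(V_m(g),H):g\in F_{m,z},\ u_g\text{ passes}\}\big).$$

**Algorithm 3: Multi-task learning**

1. If $M\le Hk\Lambda$, return the policies found by Learn on $F=\bigcup_z\prod_mF_{m,z}$, with $\gamma=\alpha/5$ and $\tau=\gamma/(8HL\sqrt d)$.
2. Otherwise let $I=\lceil\log_2(40H/\alpha)\rceil$, $\gamma_i=H2^{-i}$ and $\eta_i=\alpha/(10^4I\gamma_i)$. For each $i\in[I]$:
   - Let $\mu_1$ be uniform on $Z$, and let $T=\lceil(\Lambda+\log(1/\delta_0))/\eta_i\rceil$.
   - For $t=1,\dots,T$, draw a uniform task $m_t$, compute $s_t=\text{Score}(m_t,\mu_t,\gamma_i,\eta_i)$, and set
$$\mu_{t+1}(z)=\mu_t(z)\Big(1+\tfrac12\mu_t\{s_t<s_t(z)-5\gamma_i\}-\tfrac12\mu_t\{s_t>s_t(z)+5\gamma_i\}\Big).\tag{6}$$
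   - Let $\bar\mu_i=\frac1T\sum_{t\le T}\mu_t$.
3. For each $m$ and $i$, make $\lceil\log_2(1/\delta_0)\rceil$ local runs on task $m$ at accuracy $\gamma_i$, each with a fresh $z\sim\bar\mu_i$.
4. For each task, estimate the values of these policies within $\alpha/4$, each with failure probability $\delta_0$. Return the one with the largest estimate.

Update (6) is a replicator step with an antisymmetric payoff, so it preserves total mass.

## 5 Main Theory

**Theorem 5.1 (Upper bound).** *Suppose Definition 3.1 holds with $\zeta\le c(\alpha/(HLd))^2$. With probability at least $1-\delta$, Algorithm 3 returns $\epsilon$-optimal policies. The number of trajectories it uses is*

$$\widetilde O\Big(\frac{H^2L^2M^2}{\epsilon^2}\big(Mk\lambda+d\lambda\min\{M,Hk\Lambda\}+d\Lambda\big)\Big).$$

**Theorem 5.2 (Lower bound).** *Let $2\le k\le d$, $\lambda,\Lambda\ge C\log d$ and $\epsilon\le cM$. Suppose an algorithm uses at most $T$ trajectories and returns $\epsilon$-optimal policies with probability at least $0.9$ on every instance of Definition 3.1 with $H=3$, $L=2$ and $\zeta=0$. Then*

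$$T\ge\frac{c}{\log^2d}\cdot\frac{M^2}{\epsilon^2}\big(Mk\lambda+d\lambda\min\{M,k\Lambda\}+d\Lambda\big).$$

*This holds even with on-policy estimation and exactly realizable optimal value functions.*

Bound (1) does not display the range of the discrepancy. We compare at $L=O(H)$, the scale of its main example. Proposition 3.4 and Theorem 5.1 give the following.

**Corollary 5.3.** *In a Low-rank Multi-task Bilinear class with $L=O(H)$, $\epsilon$-optimal policies can be found with probability $1-\delta$ from*

$$\widetilde O\Big(\frac{M^2}{\epsilon^2}\big(H^5Mk^2+H^5dk\min\{M,Hk\Lambda\}+H^4d\Lambda\big)\Big)$$

*trajectories, where $\Lambda=1+\log(|\mathcal V||\mathcal B|)+\min\{\log|\mathcal G|,Hdk\}$. The class $\mathcal G$ may be infinite, and no class $\mathcal X$ is needed.*

Up to logarithms, each term is at most (1) divided by $H$. For $M\ge Hd\Lambda$ the bound is $\widetilde O(H^5M^3k^2/\epsilon^2)$, which improves on (1) by a factor $Hd/k$. For linear mixture MDPs one has $\Lambda=O(Hdk)$. If $\mathcal V$ is a product of equally large classes over the tasks, the alternative in Proposition 3.4 makes the first term in the bracket $H^4k(HMk+\log|\mathcal V|)$.

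**Proposition 5.4.** *Let $2\le k\le\min\{d,M\}$, $\Lambda_0\ge C\log d$ and $\epsilon\le cM$. Over Low-rank Multi-task Bilinear classes with constant $H,L$ and $\log(|\mathcal V||\mathcal B|)\le\Lambda_0$, success probability $0.9$ requires $\Omega(M^2(Mk^2+d\Lambda)/\epsilon^2)$ trajectories, where $\Lambda=\Lambda_0+dk$.*

At constant horizon and up to logarithms, Corollary 5.3 is therefore optimal when $M\le\Lambda/k$ or $M\ge d\Lambda$. It is within a factor $k^2$ otherwise.

The analysis also covers transfer to an unseen task, which Anonymous (n.d.) left for future work.

**Corollary 5.5.** *Let tasks be drawn independently from a distribution on a countable family satisfying the assumptions of Theorem 5.1. After $\widetilde O(H^3L^2dk\lambda\Lambda/\alpha^2)$ training trajectories, with probability $1-\delta$, a new task can be solved to expected sub-optimality $2\alpha$ with $\widetilde O(H^2L^2k\lambda/\alpha^2)$ trajectories.*

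## 6 Technique Overview

**A few runs cover a fresh run.** We cannot try every representation. However, a local run explores through $H$ covariance matrices of size $d\times d$. By a standard leave-one-out argument, about $Hd/\eta$ independent runs cover those of a fresh run with probability $1-\eta$. One dataset can therefore score all representations, although the matrices are never observed.

**Decoupling with a residual.** The decoupling argument of Russo & Van Roy (2016) and Zhang (2022) bounds the error of a hypothesis on its own policy by its error on independently drawn policies. The price is the square root of the rank. We split off a $k$-dimensional part and control the rest by residual tests. This handles wrong representations of high rank.

**Selection without optimal values.** Update (6) compares scores in pairs, so $V_m^*$ never has to be estimated. At accuracy $\gamma$ we tolerate failure on a fraction $\eta\approx\alpha/\gamma$ of the tasks. The cost is proportional to $1/(\eta\gamma)^2$, so every scale has the rate $1/\alpha^2$.

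**A weak shortcut in the lower bound.** In the hard instance, the representation identifies one informative channel among about $d$. Its signal is only about $\alpha/\sqrt k$, so finding it costs as much as solving $k$ tasks without it. Nearly orthogonal vectors, as used for misspecified linear models by Du et al. (2020) and Lattimore et al. (2020), let us realize this instance with ranks $d$ and $k$.

## 7 Conclusion

We determined, up to logarithms and at constant $H$ and $L$, the minimax sample complexity of Bilinear tasks with a shared representation. With enough tasks, the ambient rank appears only in an additive training cost.

We have not shown that the powers of $H$ and $L$ are optimal, and a gap of at most $k^2$ remains for Definition 3.3 at intermediate $M$. The algorithm enumerates representations and hypotheses, so it is not computationally efficient. It also divides trajectories unevenly among tasks, so it does not settle the parallel regret question of Hu et al. (2021).

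## References

Anonymous. Provably efficient multi-task reinforcement learning in large state spaces. Manuscript, n.d.

Y. Cheng, S. Feng, J. Yang, H. Zhang, and Y. Liang. Provable benefit of multitask representation learning in reinforcement learning. arXiv:2206.05900, 2022.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

Y. Du, L. Huang, and W. Sun. Multi-task representation learning for pure exploration in linear bandits. arXiv:2302.04441, 2023.

T. Duong, Z. Wang, and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

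D. Foster, N. Golowich, J. Qian, A. Rakhlin, and A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*, 2023.

O. Goldreich. On multiple input problems in property testing. ECCC TR13-067, 2013.

Y. Guo and S. Moothedath. Provable multi-task reinforcement learning: A representation learning framework with low rank rewards. arXiv:2604.03891, 2026.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

R. Huang and J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

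H. Liu, C.-Y. Wei, and J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

R. Lu, A. Zhao, S. Du, and G. Huang. Provable general function class representation learning in multitask bandits and MDPs. arXiv:2205.15701, 2022.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

J. Yang, W. Hu, J. Lee, and S. Du. Impact of representation learning in linear bandits. *ICLR*, 2021.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Proof of Proposition 3.4

Let $\xi=\zeta/(2C_WC_X)$. Partition the balls of radius $C_W$ in $\mathbb R^{d\times k}$ and $\mathbb R^k$ into cells of diameter at most $\xi$. By the volume bound, $e^{dk\iota}$ and $e^{k\iota}$ cells suffice, respectively.

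A representation $z$ consists of $v\in\mathcal V$, $B\in\mathcal B$ and one matrix cell for each $h$. Let $\mathcal G_z$ contain the $g$ for which every $B_h(g)$ lies in its chosen cell. Keep only the $z$ with $\mathcal G_z\ne\emptyset$. Then $|Z|\le e^\Lambda$.

For each $m$, partition $\mathcal G_z$ according to the cells of $(v_{m,h}(g))_h$. From each nonempty part $P$, choose $g$ with $V_m(g)\ge\min\{H,\sup_PV_m\}-\zeta$. These representatives form $F_{m,z}$. For each representative $g'$, put the map $\phi_h(g)=v_{m,h}(g)-v_{m,h}(g')$ into $\Phi_{m,z}$. Both sets have at most $e^{Hk\iota}$ elements.

Let $z^*$ consist of $v^*$, $B^*$ and the cells of $B^*_h(g^*)$. Let $g_m^\circ$ represent the part containing $g^*$, so that $V_m(g_m^\circ)\ge V_m^*-\zeta$. Take the map $\phi$ associated with $g_m^\circ$, and let $A_{m,h}=B_h^*(g^*)/L$. For $g\in\mathcal G_{z^*}$,

$$L\big(w_{m,h}(g)-A_{m,h}\phi_h(g)\big)=\big(B_h^*(g)-B_h^*(g^*)\big)v^*_{m,h}(g)+B_h^*(g^*)\big(v^*_{m,h}(g_m^\circ)-v^*_{m,h}(g^*)\big).$$

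The right side has norm at most $2\xi C_W=\zeta/C_X$. This proves the second inequality in (4). The first follows because $\phi_h(g_m^\circ)=0$.

For the alternative, omit $v$ from $z$ and take the union of the lists, and of the maps, over $v\in\mathcal V^{(m)}$. The same calculation applies. ∎

## B Proof of the Upper Bound

### B.1 The base learner

**Lemma B.1.** *For $\tau\le1$, Probe$(\nu,\tau)$ uses $\widetilde O(\tau^{-2})$ trajectories. It flags a fixed test $u$ with probability at most $1/64+128\|u\|_\nu^2/\tau^2$. If $\|u\|_\nu\ge\tau$, it flags $u$ with probability at least $15/16$.*

*Proof.* We have $2/\tau^2\le2^n<4/\tau^2$, which gives the cost. There are fewer than $4\cdot2^n$ queries. By Hoeffding's inequality, an empirical mean at scale $j$ has error above $\frac142^{-j/2}$ with probability at most $2e^{-n-9}$. Hence all means are this accurate except with probability $1/64$.

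When they are accurate, a flag requires a query at some scale $j$ with $4\bar u^2>2^{-j}$. The expected number of such queries is

$$4\cdot2^n\,\mathbb E_\nu\sum_j2^{-j}\mathbf 1\{2^{-j}<4\bar u^2\}\le32\cdot2^n\|u\|_\nu^2\le128\|u\|_\nu^2/\tau^2.$$

Conversely, a query at scale $j$ with $\bar u^2>2^{-j}$ causes a flag. Pointwise,

$$\bar u^2\le2^{-n}+\sum_{j=1}^n2^{-j}\mathbf 1\{\bar u^2>2^{-j}\}.$$

If $\|u\|_\nu\ge\tau$, it follows that $\sum_j4\cdot2^{n-j}\nu\{\bar u^2>2^{-j}\}\ge4$. No such query is drawn with probability at most $e^{-4}$, and $e^{-4}+1/64<1/16$. ∎

In particular, a test of norm at most $\tau/64$ is flagged with probability at most $1/16$.

**Lemma B.2.** *For $\tau\le\gamma/H\le1$, Learn uses $\widetilde O(\tau^{-2}\log(2|F|))$ trajectories. With probability $1-\delta_0$, the following implication holds. If some $g^\circ\in F$ satisfies*

$$\|u_{g^\circ}\|_\nu\le\tau/64\quad\text{and}\quad J(\hat g)<\min\{V(g^\circ),H\}-4\gamma,$$

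*then $\nu=\frac1R\sum_tp_t$ for distributions $p_t$ on $F$ with*

$$\frac1R\sum_t\mathbb E_{g\sim p_t}\Big[\mathbf 1\{\|u_g\|_{p_t}<\tau\}\,\mathbb E_{m,h}|\langle w_{m,h}(g_m),x_{m,h}(g_m)\rangle|\Big]\ge\frac{\gamma}{2HL}.\tag{7}$$

*Proof.* There are at most $\lceil\log_2(H/\gamma)\rceil$ levels $y$, so the cost follows from Lemma B.1. At each level consider the sums

$$\sum_tY_t(g)\ \ (g\in F),\qquad\sum_t\mathbb E_{p_t}Y_t,\qquad\sum_t\mathbf 1\{J(f_t)\ge y-\gamma\}.$$

By Azuma's inequality and a union bound, with probability $1-\delta_0/2$ each is within $R/32$ of its sum of conditional means. Assume this, and assume that all value estimates are accurate. Our choice of $R$ also gives $2\log|F|\le R/32$.

At termination, $J(\hat g)\ge a-3\gamma\ge b-4\gamma$. The premise thus gives $b<\min\{V(g^\circ),H\}$. So the final $b$ was set at a level $y$ with $g^\circ\in F_y$, and the returned $\nu$ comes from that level. Since $\frac1R\sum_t\|u_{g^\circ}\|_{p_t}^2=\|u_{g^\circ}\|^2_\nu$, Lemma B.1 gives $\sum_tY_t(g^\circ)\le R/16+R/32$.

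In round $t$, the total unnormalized weight is multiplied by $1-\frac12\mathbb E_{p_t}Y_t$. Comparing it with the weight of $g^\circ$ yields

$$\sum_t\mathbb E_{p_t}Y_t\le2\log|F|+2\sum_tY_t(g^\circ)\le7R/32.$$

The corresponding conditional means sum to at most $R/4$. By Lemma B.1, the average over $t$ of $p_t\{\|u_g\|_{p_t}\ge\tau\}$ is at most $4/15$. The level was rejected, so no $f_t$ had $J(f_t)\ge y-\gamma$. Hence the average of $p_t\{J(g)\ge y-\gamma\}$ is at most $1/32$.

The remaining hypotheses have average mass at least $1/2$. They satisfy $\|u_g\|_{p_t}<\tau$ and $V(g)-J(g)>\gamma$. Now (2) and (3) give (7). ∎

**Lemma B.3 (Decoupling with a residual).** *Let $(x,w,\rho)$ be a finitely supported random triple of vectors in $\mathbb R^d$. Suppose $w-\rho$ lies in a fixed subspace $U$ of dimension at most $r$. Let $\Sigma=\mathbb E[xx^\top]$, and let $S\succeq0$ have range containing that of $\Sigma$. For every event $A$,*

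$$\mathbb E[\mathbf 1_A|\langle w,x\rangle|]\le\sqrt{r\,\mathbb E[\mathbf 1_A\|w\|_\Sigma^2]}+\sqrt{\operatorname{tr}(S^+\Sigma)\,\mathbb E\|\rho\|_S^2}.$$

*Proof.* Put $y=(\Sigma^{1/2})^+x$. Then $x=\Sigma^{1/2}y$ almost surely and $\mathbb E[yy^\top]\preceq I$. Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}U$, and put $x'=\Sigma^{1/2}(I-\Pi)y$. Since $(I-\Pi)\Sigma^{1/2}(w-\rho)=0$,

$$\langle w,x\rangle=\langle\Sigma^{1/2}w,\Pi y\rangle+\langle\rho,x'\rangle.$$

We have $\mathbb E\|\Pi y\|^2\le r$. Also, $x'$ lies in the range of $S$ and $\mathbb E[x'x'^\top]\preceq\Sigma$, so $\mathbb E\|x'\|^2_{S^+}\le\operatorname{tr}(S^+\Sigma)$. Apply Cauchy–Schwarz to each term. ∎

### B.2 Scoring and selecting representations

Throughout this subsection assume $\zeta\le\tau'/64$ and $\delta_0\le\eta\le1$. In particular, $\zeta\le\gamma$.

**Lemma B.4.** *Fix $m$ and $\mu$, and let $s=\mathrm{Score}(m,\mu,\gamma,\eta)$. Independently draw $z_0\sim\mu$, and let $(\hat g,\nu_0)$ be the output of a local run on $(m,z_0)$. Then*

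$$\mathbb P\big(s(z^*)<V_m^*-\gamma\big)\le\delta_0,\qquad\mathbb P\big(J_m(\hat g)<s(z_0)-4\gamma\big)\le3\eta.$$

*Proof.* By Lemma B.1 and Hoeffding's inequality, a test of $\bar\nu$-norm at most $\tau'/64$ fails with probability at most $e^{-R'/4}\le\delta_0/(2e^{2\lambda})$. A test of norm at least $\tau'$ passes with at most the same probability. Each representation has at most $2e^{2\lambda}$ tests.

For $z^*$ and the map $\phi$ in Definition 3.1, equations (4) and (5) show that $u_{g_m^\circ}$ and all $u_{\phi,g}$ have norm at most $\zeta$. They all pass with probability $1-\delta_0$, which proves the first claim.

For the second claim, drop the index $m$ from $w$ and $x$, and define

$$\Sigma_{h,i}=\mathbb E_{f\sim\nu_i}[x_h(f)x_h(f)^\top],\qquad S_h=\sum_{i=0}^N\Sigma_{h,i},\qquad\bar\Sigma_h=\frac1N\sum_{i=1}^N\Sigma_{h,i}.$$

The $N+1$ runs are independent and identically distributed, and $\sum_i\operatorname{tr}(S_h^+\Sigma_{h,i})\le d$. Hence $\mathbb E\operatorname{tr}(S_h^+\Sigma_{h,0})\le d/(N+1)$. By Markov's inequality and a union bound, with probability $1-\eta$ we have $\operatorname{tr}(S_h^+\Sigma_{h,0})\le1/2$ for all $h$. Because $S_h=\Sigma_{h,0}+N\bar\Sigma_h$, this implies

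$$\Sigma_{h,0}\preceq S_h/2\preceq N\bar\Sigma_h.\tag{8}$$

Except with a further probability $2\delta_0$, every passing test of $z_0$ has $\bar\nu$-norm below $\tau'$, and Lemma B.2 holds for the fresh run. Assume all these events, and suppose that $J_m(\hat g)<s(z_0)-4\gamma$.

Then $s(z_0)>0$. So $z_0$ is admissible through some $\phi$, and its score is attained by some $g^\circ$ whose test passes. By (8), $\|u_{g^\circ}\|_{\nu_0}\le\sqrt N\tau'=\tau/64$. Thus (7) holds.

For $g\in F_{m,z_0}$ put $\rho_h(g)=w_h(g)-\sum_{g'}\omega^h_{g,g'}w_h(g')$. The coefficients are linear in $\phi_h(g)$, so the vectors $w_h(g)-\rho_h(g)$ span at most $k$ dimensions. The residual tests pass, so (8) gives, for every $g$,

$$\mathbb E_h\|\rho_h(g)\|^2_{S_h}\le2N\cdot4k\|u_{\phi,g}\|^2_{\bar\nu}\le8Nk\tau'^2.$$

Let $\Sigma_h(p_t)=\mathbb E_{p_t}[x_hx_h^\top]$. These matrices average to $\Sigma_{h,0}$, so their ranges lie in that of $S_h$. Moreover, $\mathbb E_h\|w_h(g)\|^2_{\Sigma_h(p_t)}=\|u_g\|_{p_t}^2$. Apply Lemma B.3 for each $(t,h)$ with $g\sim p_t$, $S=S_h$ and $A=\{\|u_g\|_{p_t}<\tau\}$. Averaging by Cauchy–Schwarz bounds the left side of (7) by

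$$\sqrt k\,\tau+\sqrt{\tfrac12\cdot8Nk\tau'^2}=\tfrac{33}{32}\sqrt k\,\tau<\frac{\gamma}{2HL}.$$

This is a contradiction. The excluded events have probability at most $\eta+2\delta_0\le3\eta$. ∎

Let $q(m,\mu)$ be the probability that a local run at accuracy $\gamma$ on task $m$, with $z\sim\mu$, has sub-optimality above $10\gamma$. This is linear in $\mu$.

**Lemma B.5.** *At any scale $(\gamma,\eta)$ of Step 2 of Algorithm 3, we have $\mathbb E_mq(m,\bar\mu)\le47\eta$ with probability at least $1-(T+2)\delta_0$.*

*Proof.* Define

$$a_t=\mu_t\{s_t<V^*_{m_t}-6\gamma\},\qquad b_t=\mu_t\{s_t>V^*_{m_t}+4\gamma\}.$$

Let $\mathbb E_t$ condition on the history before $m_t$ is drawn. No policy has value above $V^*_{m_t}$, so Lemma B.4 gives

$$\mathbb E_tb_t\le3\eta,\qquad\mathbb E_mq(m,\mu_t)\le\mathbb E_ta_t+3\eta.\tag{9}$$

With probability $1-T\delta_0$, we have $s_t(z^*)\ge V^*_{m_t}-\gamma$ for all $t$. Update (6) then multiplies the weight of $z^*$ by at least $1+(a_t-b_t)/2$. For $a,b\in[0,1]$ we have $\log(1+(a-b)/2)\ge a/3-b$. The weight starts at $e^{-\Lambda}$ or more and never exceeds one. Therefore

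$$\sum_ta_t\le3\Lambda+3\sum_tb_t.$$

For $X\in[0,1]$ we have $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. The resulting supermartingales show that, with probability $1-2\delta_0$,

$$\sum_tb_t\le6\eta T+\log(1/\delta_0),\qquad\sum_t\mathbb E_ta_t\le2\sum_ta_t+2\log(1/\delta_0).$$

Combining these bounds gives $\sum_t\mathbb E_ta_t\le6\Lambda+36\eta T+8\log(1/\delta_0)\le44\eta T$. Now average (9) over $t$. ∎

### B.3 Proof of Theorem 5.1

**The case $M\le Hk\Lambda$.** Here $\log|F|\le\Lambda+M\lambda$, so the cost is $\widetilde O(H^2L^2d(M\lambda+\Lambda)/\alpha^2)$. The tuple $g^\circ=(g_m^\circ)_m$ has $\|u_{g^\circ}\|_\nu\le\zeta\le\tau/64$ for every $\nu$. Lemma B.3 with $r=d$ and $\rho=0$ bounds the left side of (7) by $\sqrt d\,\tau<\gamma/(2HL)$. Hence, by Lemma B.2, with probability $1-\delta_0$,

$$J(\hat g)\ge\mathbb E_mV_m^*-\zeta-4\gamma\ge\mathbb E_mV_m^*-\alpha.$$

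**The case $M>Hk\Lambda$.** We have $\alpha/80<\gamma_I\le\alpha/40$, so $\delta_0\le\eta_i\le1$. Since $I=O(H/\alpha)$, we have $\gamma_i^2\eta_i=\Omega(\alpha^3/H)$. Thus $\tau'=\Omega(\alpha^{3/2}/(H^2Ld))$ at every scale, and the assumption on $\zeta$ gives $\zeta\le\tau'/64$.

By Lemma B.5 and Markov's inequality, at scale $i$ all but a fraction $94\eta_i$ of the tasks have $q(m,\bar\mu_i)\le1/2$. For each of these tasks, except with probability $\delta_0$, some run in Step 3 has sub-optimality at most $10\gamma_i$.

Let $\Delta_m\le H$ be the smallest sub-optimality among the Step 3 runs on task $m$. Then

$$\Delta_m\le10\gamma_I+\sum_{i=1}^I10\gamma_i\mathbf 1\{\Delta_m>10\gamma_i\},$$

and so

$$\mathbb E_m\Delta_m\le\frac\alpha4+940\sum_i\gamma_i\eta_i\le\frac\alpha2.$$

Step 4 loses at most $\alpha/2$ on each task. By the choice of $\delta_0$, all failure probabilities sum to at most $\delta$.

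By Lemmas B.1 and B.2, a call to Score costs $\widetilde O(N\lambda/\tau^2)$. Scale $i$ of Step 2 therefore costs

$$\widetilde O\Big(\frac{\Lambda}{\eta_i}\cdot\frac{Hd}{\eta_i}\cdot\frac{H^2L^2k\lambda}{\gamma_i^2}\Big)=\widetilde O\Big(\frac{H^3L^2dk\lambda\Lambda}{\alpha^2}\Big).$$

Steps 3 and 4 cost $\widetilde O(H^2L^2k\lambda/\alpha^2)$ per task. Substituting $\alpha=\epsilon/M$ completes the proof. ∎

*Proof of Corollary 5.5.* Lemma B.5 uses only that the $m_t$ are independent draws from the law defining $\mathbb E_m$. Run Step 2 on training tasks and Steps 3–4 on the new task, with $M=1$ in the definition of $\delta_0$. The calculation above applies unchanged. The failure events in Steps 3–4 have total probability at most $\alpha/H$, so they add at most $\alpha$ to the expected sub-optimality. ∎

## C Proof of the Lower Bounds

### C.1 A hidden coordinate

We use an adaptive form of the standard second-moment method.

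**Lemma C.1.** *Let $\mathbb P_0$ be the law of an experiment with finitely many rounds. For $\sigma\in[K]$, $K\ge2$, let $\mathbb P_\sigma$ have density $\prod_t(1+\beta_tY_{t,\sigma})$ with respect to $\mathbb P_0$, where $\beta_t\in[0,1]$ is predictable. Suppose that, under $\mathbb P_0$ and given the past, the signs $Y_{t,\sigma}\in\{\pm1\}$ are centered and pairwise uncorrelated. Then every event $A$ satisfies*

$$\frac1K\sum_\sigma\mathbb P_\sigma(A)\le\mathbb P_0(A)+K^{-1/4}+\frac{2\,\mathbb E_0\sum_t\beta_t^2}{\log K}.$$

*Proof.* Let $B=\{\sum_t\beta_t^2>\frac12\log K\}$. Replace $\beta_t$ by $\beta_t'=\beta_t\mathbf 1\{\sum_{s\le t}\beta_s^2\le\frac12\log K\}$. This gives laws $\mathbb P'_\sigma$ with densities $\mathcal L_\sigma$. The densities are unchanged outside $B$, so $\mathbb P_\sigma(A\cup B)=\mathbb P'_\sigma(A\cup B)$.

For $\sigma\ne\sigma'$, the partial products of $\mathcal L_\sigma\mathcal L_{\sigma'}$ form a martingale under $\mathbb P_0$. So do those of $\mathcal L_\sigma^2/\prod_t(1+\beta_t'^2)$. Hence $\mathbb E_0\mathcal L_\sigma\mathcal L_{\sigma'}=1$ and $\mathbb E_0\mathcal L_\sigma^2\le\sqrt K$.

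The uniform mixture of the $\mathbb P'_\sigma$ therefore has $\chi^2$-divergence at most $K^{-1/2}$ from $\mathbb P_0$. It assigns $A\cup B$ probability at most $\mathbb P_0(A)+\mathbb P_0(B)+K^{-1/4}$. Markov's inequality bounds $\mathbb P_0(B)$. ∎

### C.2 A family of MDPs

In C.2 and C.3 the letter $c$ indexes channels. Let $\beta=40\epsilon/M\le1/2$. Fix integers $D\ge2$, $D'\ge1$ and $K\ge10^8$, and numbers $b\in[0,1/2]$ and $b'\in[0,1]$. Take unit vectors $e_{c,j}$, indexed by $[D']\times[D]$, such that for $j\ne j'$,

$$|\langle e_{c,j},e_{c',j'}\rangle|\le\begin{cases}b,&c\ne c',\\ b',&c=c'.\end{cases}\tag{10}$$

Set $\beta_{j,j'}=\beta$ if $j=j'$, and $\beta_{j,j'}=b\beta$ otherwise. A parameter $g^*=(c^*,j^*,\sigma^*,\xi^*)\in[D']\times[D]\times[K]^2$ defines the following MDP.

1. The learner chooses an arm $(c,j)$.
2. It reaches a state $(c,j,X,X')$, where $X$ and $X'$ are arrays of signs indexed by $[D]\times[K]$ and $[D]\times[K]^2$. All signs are independent. They are uniform, except that
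$$\mathbb EX'_{j^*,\sigma^*,\xi^*}=b'\beta\,\mathbf 1\{c=c^*\}.$$
We call this bias the *side signal*. The learner then chooses $a\in\{\pm1\}$.
3. It reaches a state $y\in\{\pm1\}$ with conditional mean $\beta_{j,j^*}aX_{j^*,\sigma^*}$. It receives $(1+y)/2$, the only reward of the episode.

The hypotheses are the parameters, with the optimal value functions of their MDPs. The greedy policy of $(c,j,\sigma,\xi)$ chooses arm $(c,j)$ and then $a=X_{j,\sigma}$. Estimation is on-policy. Bellman errors vanish at steps 1 and 3, and we set the discrepancies there to zero.

At step 2, let $f$ have arm $(c,j)$, let $g=(c',j',\sigma',\xi')$, and put $\Gamma=\langle e_{c,j},e_{c',j'}\rangle$. Set $l_f(o,g)=0$ if $\Gamma=0$. Otherwise set

$$l_f(o,g)=\begin{cases}\beta\Gamma\big(1-X'_{j',\sigma',\xi'}/(b'\beta)\big),&c=c'\text{ and }j\ne j',\\ \beta\Gamma\big(1-ayX_{j',\sigma'}/\beta_{j,j'}\big),&\text{otherwise}.\end{cases}$$

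By (10), $|l_f|\le2$. Its mean is $\beta\Gamma\mathbf 1\{g\ne g^*\}$ in the first case and $\beta\Gamma\mathbf 1\{(j',\sigma')\ne(j^*,\sigma^*)\}$ in the second. The step-2 Bellman error of $g$ is $\frac\beta2\mathbf 1\{(j',\sigma')\ne(j^*,\sigma^*)\}$, so the inequality in (3) holds.

Consider the matrix of means, with rows indexed by $f$ and columns by $g$. The column of $g^*$ is zero. Every other column, as a function of $(c,j)$, has one of the forms

$$\beta\langle e_{c,j},e_{c',j'}\rangle,\qquad\beta\langle e_{c,j},e_{c',j^*}\rangle\mathbf 1\{c=c',\ j\ne j^*\}.\tag{11}$$

There is only one column of the second form for each $c'$. We obtain $w$ and $x$ by factoring the matrix through its column space.

In each instance below, the column space has dimension at most $d$, and the columns of the correct list span at most $k$ dimensions. For each possible true parameter in $F_{m,z}$, we put into $\Phi_{m,z}$ one map giving the coordinates of those columns. Then $|\Phi_{m,z}|\le|F_{m,z}|$, and Definition 3.1 holds with $\zeta=0$.

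**Instance I.** Take $D'=1$, $D=k$, orthonormal vectors, $b=b'=0$ and $K=\lfloor e^{\lambda/3}\rfloor$. Tasks have independent uniform parameters. There is one representation, whose lists contain all $DK^2\le e^\lambda$ hypotheses. The second form in (11) vanishes, so the rank is at most $k$.

**Instance II.** Take $D'=1$, $D=d$, orthonormal vectors, $b=b'=0$ and $K=\lfloor e^{\Lambda/3}\rfloor$. All tasks share one uniform parameter. The representations are the $DK^2\le e^\Lambda$ parameters, with singleton lists. The rank is at most $d$.

**Instance III.** Let $d$ exceed a large absolute constant. Put

$$D=D'=\lfloor d/2\rfloor,\qquad k_0=\lfloor k/2\rfloor,\qquad d_0=\lfloor d/(2k_0)\rfloor,\qquad K=\lfloor e^{\lambda/3}\rfloor.$$

Then $d/4\le k_0d_0\le d/2$. In every dimension $p$ there are $D$ unit vectors with pairwise inner products at most $\sqrt{6\log D/p}$ in absolute value. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

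Choose such systems $(\psi_c)$ in $\mathbb R^{d_0}$ and $(\psi'_j)$ in $\mathbb R^{k_0}$, and set $e_{c,j}=\psi_c\otimes\psi'_j$. Condition (10) holds with

$$b=12\log d/\sqrt d\le1/2,\qquad b'=\min\{1,\sqrt{6\log d/k_0}\}.$$

By (11), the rank is at most $k_0d_0+D\le d$. The columns with a fixed $c'$ span at most $k_0+1\le k$ dimensions.

Split the tasks into $n=\min\{M,\lfloor\Lambda/\log d\rfloor\}$ groups of size at most $2M/n$. Each group has an independent uniform pair $(c^*,\xi^*)$, and each task has an independent uniform pair $(j^*,\sigma^*)$. A representation assigns a channel to each group, so $|Z|=D^n\le e^\Lambda$. Its list for a task contains the $DK^2\le e^\lambda$ hypotheses with the assigned channel.

### C.3 Proof of Theorem 5.2

All probabilities below include the draw of the parameters. Let $\hat j_m$ be the second coordinate of the arm chosen by the output policy for task $m$. A choice $\hat j_m\ne j_m^*$ loses at least $\beta(1-b)/2\ge\beta/4$. So $\epsilon$-optimal policies choose correctly on at least a fraction $0.9$ of the tasks, and

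$$\mathbb E_m\mathbb P(\hat j_m=j_m^*)\ge0.81.\tag{12}$$

First consider Instance III, and fix $m$. Put

$$t_1=\frac{\log K}{100\beta^2(1/D+b^2)},\qquad t_2=\frac{D\log K}{100\beta^2b'^2}.$$

Abort the algorithm just before it would exceed $t_1$ episodes on task $m$ or $t_2$ episodes on the group of $m$. Let $A$ be the event that it does not abort and that $\hat j_m=j_m^*$.

*Removing the side signal.* Let $\mathbb P'$ be the law in which the side signal of this group is removed. Condition on every parameter except the group's $\xi^*$. Apply Lemma C.1 with $Y_{t,\xi}=X'_{j^*,\sigma^*,\xi}$, using the parameters of the task played in episode $t$. Here $\beta_t=b'\beta$ if that episode uses channel $c^*$ in this group, and $\beta_t=0$ otherwise.

Under $\mathbb P'$ the transcript is independent of $c^*$. After averaging over the parameters, $\mathbb E'\sum_t\beta_t^2\le t_2b'^2\beta^2/D$. Since $K^{-1/4}\le0.01$, we obtain

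$$\mathbb P(A)\le\mathbb P'(A)+0.03.$$

*Removing the reward signal.* Let $\mathbb P''$ further make $y$ an independent uniform sign in task $m$. Under $\mathbb P'$, the parameter $\sigma_m^*$ affects only this outcome. Condition on all other parameters. Apply Lemma C.1 with $Y_{t,\sigma}=ayX_{j_m^*,\sigma}$, and with $\beta_t=\beta_{j_t,j_m^*}$ on episodes of task $m$ and zero elsewhere.

Under $\mathbb P''$ the transcript is independent of $j_m^*$. Hence $\mathbb E''\sum_t\beta_t^2\le t_1\beta^2(1/D+b^2)$ and $\mathbb P''(A)\le1/D$. It follows that

$$\mathbb P(A)\le1/D+0.06\le0.56.$$

By (12), the probability of aborting, averaged over $m$, is at least $1/4$. By Markov's inequality and the bound on the group sizes, it is at most $T/(Mt_1)+2T/(nt_2)$. Therefore

$$T\ge\frac{\min\{Mt_1,nt_2\}}{12}=\Omega\Big(\frac{d\lambda\min\{M,k\Lambda\}}{\beta^2\log^2d}\Big).$$

Instances I and II have no side signal, so only the threshold $t_1$ and the second removal are needed. In Instance I the argument gives $T\ge Mt_1/4=\Omega(Mk\lambda/\beta^2)$. In Instance II all tasks are the same MDP, so we count every episode as an episode of task $m$. Aborting must have positive probability, which gives $T>t_1=\Omega(d\Lambda/\beta^2)$.

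If $d$ is too small for Instance III, the middle term of the theorem is $O(Mk\lambda)$ and Instance I covers it. The largest of the three bounds is at least their average, which completes the proof. ∎

### C.4 Proof of Proposition 5.4

Instance II satisfies Definition 3.3. Let $X^*_{m,2}(f)=e_{1,j}$ for $f$ with arm $(1,j)$, and let $v^*_{m,2}$ be the first coordinate vector. For $g=(1,j',\sigma',\xi')$, let $B_2^*(g)$ have first column $\beta e_{1,j'}\mathbf 1\{(j',\sigma')\ne(j^*,\sigma^*)\}$ and all other columns zero. All features at the other steps are zero. Then $|\mathcal V|=1$ and $|\mathcal B|\le DK$. Using $\Lambda_0$ in place of $\Lambda$ gives $T=\Omega(M^2d\Lambda_0/\epsilon^2)$.

The other two terms follow from Assouad's method. Their regret analogues appear in Yang et al. (2021) and Hu et al. (2021). Let $\beta=20\epsilon/M\le1/2$. Split the tasks into $n$ groups of size at least $M/(2n)$, and give each group an independent uniform $\vartheta\in\{\pm1\}^p$. An action $a\in\{\pm1\}^p$ leads to a state $y\in\{\pm1\}$ with mean $\beta\langle a,\vartheta\rangle/p$, where the reward is $(1+y)/2$.

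This is a linear mixture MDP with transition feature $\frac12(1,ya/\sqrt p)$ and parameter $(1,\beta\vartheta/\sqrt p)$, padded with zeros to dimension $d$. For both $(n,p)=(M,k-1)$ and $(n,p)=(k,d-1)$, the task parameters span at most $k$ dimensions.

Each incorrect sign in an action loses $\beta/p$. Estimate each $\vartheta$ by the output action of a uniformly chosen task in its group. When the algorithm succeeds, the expected fraction of incorrect signs is at most $2\epsilon/(M\beta)=0.1$. Overall, it is at most $0.2$.

Flipping one sign changes the law of an episode in its group by KL divergence at most $6\beta^2/p^2$. By the chain rule, the divergence between transcripts, averaged over the prior and the $np$ signs, is at most $6\beta^2T/(np^2)$. Pinsker's and Jensen's inequalities now give

$$0.2\ge\frac12\Big(1-\sqrt{3\beta^2T/(np^2)}\Big).$$

Thus $T\ge0.12\,np^2/\beta^2$. The two choices of $(n,p)$ yield $\Omega(M^3k^2/\epsilon^2)$ and $\Omega(M^2d^2k/\epsilon^2)$. ∎
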